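# Characterizing the Best Decay Rate of Complex Scalar Planar Lattices with Communication and Actuation Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how quickly a spatially invariant lattice system can be made to decay when its controllers are delayed and may communicate more slowly than the plant propagates. Each site has one scalar signal and one actuator, and the dynamics have arbitrary finite order and range. In every dimension, the Mahler measures of finitely many front polynomials bound the rate of every Borel controller, including nonlinear and time-varying ones. The main result is that this bound is exact for complex-valued signals on $\mathbb Z^2$, at every positive speed and every delay of at least one step. It is approached by linear, time-invariant, spatially periodic controllers of finite range. For real signals we prove exactness only for a symmetric nearest-neighbor class, which contains the homogeneous linearized swing equations.

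## 1 Introduction

In power grids, vehicle formations and oscillator arrays, a disturbance may travel faster than the messages that report it. A designer choosing communication hardware needs to know what can still be achieved at a given speed. The answer should describe the hardware and the plant, rather than one synthesis method, and it should not deteriorate with the size of the network.

Conger, Lin, Wierman and Mazumdar [1] proposed such a measure: a controllability volume defined through system level synthesis (SLS) [2]. They gave a rank condition under which communication constraints leave this volume unchanged. Their speed constraint also applies to the closed-loop state response, so it cannot be met once a disturbance outruns the controllers. The convex theory of spatially invariant systems [3, 4] and quadratic invariance [5] have the same boundary, since they require communication at least as fast as the plant. Recent near-optimality bounds also use a communication cone that expands at the coupling speed [6]. The effect of delay on optimal spatially invariant feedback is studied in [7].

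With slower communication, controllers can signal through the plant, and the design problem is no longer convex [8]. Fixed-mode theory [9, 10] and its network-coding interpretation [11] treat one finite system at a time, without bounds uniform in its size. There are impossibility results for vehicle strings [12]. We know of no exact characterization in this regime for a two-dimensional network.

**Contributions.** For scalar lattice systems with an actuator at every site, we define an explicit number $\rho_*(v)$ from the wavefronts that communication at speed $v$ cannot overtake (Section 3). No controller has a better decay rate, in any dimension (Theorem 1). For complex signals on $\mathbb Z^2$, every rate above $\rho_*(v)$ is achievable (Theorem 2). In that setting nonlinear control gives no advantage in rate, and the length of the delay does not affect it. Proposition 7 proves exactness for a real nearest-neighbor class.

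The l ower bound is a volume argument in the tradition of data-rate theorems [13]. The construction uses Graeffe's root-powering idea and the description of a periodic difference operator by a curve and a line bundle [16, 17]. Its key step is Lemma 4: at prime spatial periods, slow feedback can assign the characteristic function, up to a unit, except in a layer whose depth is independent of the period.

**Notation.** For $j\in\mathbb Z^d$, $|j|$ is the $\ell^1$ norm. A signal is identified with the series $\sum x_i(t)\zeta^t\xi^i$, so $\zeta$ is the delay and $\xi_1,\dots,\xi_d$ are the spatial shifts. For a ring $O$ and a lattice $\Lambda$, $O[\Lambda]$ denotes Laurent polynomials in $\xi$ with exponents in $\Lambda$.

## 2 Motivation & Background

### 2.1 Spatially Invariant Dynamics

Let $\mathbb K$ be $\mathbb R$ or $\mathbb C$. We consider
$$
x_i(t)=\sum_{s\ge1,\ j}a_{s,j}\,x_{i-j}(t-s)+u_i(t)+\omega_i(t),\qquad i\in\mathbb Z^d,\ t\ge0. \tag{1}
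$$
Finitely many coefficients are nonzero, all quantities lie in $\mathbb K$, and signals vanish for $t<0$. Initial conditions are absorbed in the disturbance $\omega$. Equivalently,
$$
hx=u+\omega,\qquad h(\zeta,\xi)=1-\sum a_{t,j}\zeta^t\xi^j .
$$
Complex signals describe phasors. With real coefficients they also describe two identical real channels, such as the coordinates of a planar formation, which the controller may mix.

### 2.2 Volume and Mahler Measure

For a nonzero polynomial $f$ in $\zeta$ and $\xi^{\pm1}$, let $m_R(f)$ be the mean of $\log|f|$ over $|\zeta|=R$, $|\xi_1|=\dots=|\xi_d|=1$. This logarithmic Mahler measure is the log-determinant of $f$ per space-time point, and is an entropy in algebraic dynamics [14]. It takes the role of the Gramian determinant in what follows.

We use two standard facts. First, $m_R(f)$ is nondecreasing in $R$. Second, keeping only the terms on one face of the Newton polytope of $f$ cannot increase it [15].

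## 3 Constrained Systems

The constraints apply to the controller's information.

- **Actuation delay:** a measurement can be used only after $\delta\ge1$ steps.
- **Communication speed:** it takes a further $\tau=1/v$ steps per hop, where $0<v<\infty$.

Thus $u_i(t)$ may be any Borel function of
$$
\{x_j(s):\ 0\le s\le t-\delta-\tau|i-j|\}. \tag{2}
$$
A controller *achieves the rate* $\rho>0$ if there is a constant $C$ such that $\sup_{i,t}\rho^{-t}|\omega_i(t)|\le1$ implies $\sup_{i,t}\rho^{-t}|x_i(t)|\le C$. Let $\rho(v,\delta)$ be the infimum of the achievable rates.

For $w\in\mathbb R^d$, the *level* of the monomial $\zeta^t\xi^j$ is $t+w\cdot j$. Let $\nu_w(f)$ be the least level in $f$, and put $\nu(w)=\nu_w(h)\le0$. The *front polynomial* $h_w$ is the sum of the terms of $h$ of level $\nu(w)$. There are finitely many front polynomials. Define
$$
\rho_*(v)=\inf\{\rho>0:\ m_{1/\rho}(h_w)\le0\ \text{ for all }\ \|w\|_\infty\le1/v\}. \tag{3}
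$$

**Example 1 (Weak fast coupling).** For $h=1-a\zeta(\xi_1+\xi_2)$ with $a>0$, formula (3) gives $\rho_*=2a$ at every $v\le1$. Now add the coupling $-\epsilon\zeta(\xi_1^2+\xi_2^2)$ with $\epsilon>0$. The terms containing $a$ disappear from every front, and $\rho_*=2\epsilon$. By Theorem 2, for complex signals an arbitrarily weak fast coupling can replace fast communication.

**Example 2 (Two wave speeds).** Let $h=(1-b\zeta S)(1-a\zeta^2S)$ with $S=\xi_1+\xi_2$ and $a,b>0$. For $1/2<v\le1$, $\rho_*=2b$. For $v\le1/2$, $\rho_*<1$ exactly when
$$
2b<1\qquad\text{and}\qquad m_1(1-a\zeta^2S)<\log(1/b).
$$
The attenuation of the fast wave must exceed the entropy of the slow wave.

## 4 Results

Theorem 1 shows that (3) limits all controllers. Theorem 2 shows that it is the only limit for complex signals in the plane.

### 4.1 A Volume Bound for All Controllers

**Theorem 1.** *For every $d\ge1$, $\mathbb K\in\{\mathbb R,\mathbb C\}$, $v>0$ and $\delta\ge1$, we have $\rho(v,\delta)\ge\rho_*(v)$.*

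*Proof.* Suppose $\rho$ is achieved. Scaling signals by $\rho^{-t}$ replaces $h$ by $h(\zeta/\rho,\xi)$, so assume $\rho=1$. Fix $\|w\|_\infty\le\tau$, and give a point $p=(t,i)$ the level $\ell(p)=t+w\cdot i$. Let
$$
\Omega=\{(t,i):0\le t\le T-\tau|i|\}.
$$
Let $I$ consist of those $p\in\Omega$ for which $p-q\in\Omega$ for every exponent $q$ of $h$. Then $n:=|\Omega|-|I|=o(|\Omega|)$ as $T\to\infty$.

By (2), for $p\in\Omega$ the input $u(p)$ depends only on points of $\Omega$ of level below $\ell(p)$. Since $\nu(w)\le0$, for $p\in I$ we have
$$
\omega(p)=(h_wx)(p)+\Psi_p(x_\Omega). \tag{4}
$$
The first term involves only the level $\ell(p)-\nu(w)$, and the Borel function $\Psi_p$ involves only lower levels.

Let $G$ be the $I\times\Omega$ matrix of $h_w$, and let $G_J$ be a nonsingular square submatrix with columns $J$. It is block diagonal by levels. With $x$ fixed outside $J$, the map $x_J\mapsto\omega_I$ in (4) is block triangular with these linear diagonal blocks. By Fubini's theorem it multiplies volume by $|\det G_J|^e$, where $e=\dim_{\mathbb R}\mathbb K$.

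Draw $\omega$ independently and uniformly from the unit ball $\mathbb D\subset\mathbb K$ on $\Omega$, and set it to zero elsewhere. The map $\omega_\Omega\mapsto x_\Omega$ is triangular in time with identity diagonal, so $x_\Omega$ has density at most $|\mathbb D|^{-|\Omega|}$. Moreover, $x_\Omega$ lies in the set where $|x(p)|\le C$ outside $J$ and the right side of (4) lies in $\mathbb D^I$. This set has volume $C^{en}|\mathbb D|^{|\Omega|}|\det G_J|^{-e}$. Hence $|\det G_J|\le C^n$, and the Cauchy–Binet formula gives
$$
\det(GG^*)\le\binom{|\Omega|}{n}C^{2n}=\exp(o(|\Omega|)).
$$

The matrix $GG^*$ is the compression to $I$ of the convolution with symbol $|h_w|^2$. For its orthonormal eigenvectors $f_k$ and eigenvalues $\lambda_k$, Jensen's inequality gives $\log\lambda_k\ge\int|\hat f_k|^2\log|h_w|^2$. Since $\sum_k|\hat f_k|^2=|I|$, we obtain $\log\det(GG^*)\ge2|I|\,m_1(h_w)$. Letting $T\to\infty$ shows that $m_1(h_w)\le0$. ∎

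### 4.2 Attaining the Bound in the Plane

**Theorem 2.** *Let $d=2$ and $\mathbb K=\mathbb C$. For every plant (1), every $v>0$ and every $\delta\ge1$,*
$$
\rho(v,\delta)=\rho_*(v).
$$
*Each $\rho>\rho_*(v)$ is achieved by a linear, time-invariant, spatially periodic controller. It is given by a recursion of finite range and order, with finitely many internal signals per site. These signals also decay at rate $\rho$.*

We first construct a stable polynomial close to the characteristic polynomial of the plant over a large period. We then realize it by a formal slow feedback, which may diverge. Finally we replace that feedback by a finite one.

**The fronts.** Fix $\rho>\rho_*(v)$, and put
$$
R=1/\rho,\qquad K=\{|\zeta|\le R,\ |\xi_1|=|\xi_2|=1\}.
$$
Choose $R'>R$ such that $m_{R'}(h_w)\le0$ for $\|w\|_\infty\le\tau$.

This inequality persists on $W=[-\tau_1,\tau_1]^2$ for a rational $\tau_1$ slightly above $\tau$. Indeed, the set where a given collection of terms has least level is closed, and there are finitely many collections. So each front on the larger box is a face of a front on the smaller one.

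For $w\in W$ there are two cases.

- **(F1)** If $\nu(w)<0$, then $\zeta$ divides $h_w$, so $m_R(h_w)\le\log(R/R')<0$.
- **(F2)** If $\nu(w)=0$, then $h_w(0,\xi)=1$. Jensen's formula in $\zeta$ shows that $h_w$ has no zero on $K$.

Fix a subdivision $\mathcal P$ of $W$ into rational polygons on which $\nu$ is affine, with $0$ as a vertex.

**The period.** For a prime $N$, let
$$
\Lambda=\{j\in\mathbb Z^2:\ j_1+\lfloor\sqrt N\rfloor j_2\equiv0\pmod N\}.
$$
This lattice has index $N$, and its nonzero vectors have length at least $\sqrt N/2$. Let $\Gamma$ be the group of the $N$ points $\gamma\in(\mathbb C^*)^2$ with $\gamma^j=1$ for all $j\in\Lambda$. Its cosets equidistribute uniformly in the unit torus as $N\to\infty$. Put
$$
\chi(\zeta,\xi)=\prod_{\gamma\in\Gamma}h(\zeta,\gamma\xi).
$$

**The slow operators.** Let $A^+$ be spanned by the monomials with $t\ge\tau_1|j|$. Let $\mathcal A^+$ be its $\zeta$-adic completion, and put $\mathcal A=\mathcal A^+[1/\zeta]$. Define $B^+,\mathcal B^+,\mathcal B$ likewise, with $j\in\Lambda$.

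The substitution $\xi\mapsto\gamma\xi$ multiplies $x_i$ by $\gamma^i$. Therefore
$$
\mathcal S=\bigoplus_{\gamma\in\Gamma}\mathcal A^+\gamma
$$
consists of $\Lambda$-periodic operators, and those in $\zeta^\delta\mathcal S$ obey (2). Monomials representing $\mathbb Z^2/\Lambda$ form a basis of $\mathcal A$ over $\mathcal B$. In this basis our operators are $N\times N$ matrices over $\mathcal B$, and $\det h=\chi$.

**Lemma 3 (Stable target).** *Fix $k\ge1$. For all large primes $N$, there are a unit $e\in\mathbb C[[\zeta]]$ and a polynomial $g\in\mathbb C[\zeta][\Lambda]$ such that:*

1. *$g$ has no zero on $K$;*
2. *$\nu_w(g-e\chi)\ge N\nu(w)+k$ for all $w\in W$;*
3. *the curve $g=0$ in $\operatorname{Spec}\mathbb C(\zeta)[\Lambda]$ is smooth and geometrically irreducible, and its smooth completion has a rational point at infinity.*

*Proof.* Let $\alpha(\zeta)$ be the coefficient of $\xi^0$ in $\log h$. It is analytic near $0$ and vanishes there. Put $e=\exp(-N\alpha)$.

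Let $g$ consist of the terms of $e\chi$ whose level is below $N\nu(w)+k$ at some vertex $w$ of $\mathcal P$. There are $O(N^3)$ such terms, including the constant $1$. Property 2 holds at the vertices, and hence on $W$.

Fix a vertex $w$ and a positive integer $q$ with $qw\in\mathbb Z^2$. Set
$$
h^\epsilon=\epsilon^{-q\nu(w)}h(\epsilon^q\zeta,\epsilon^{qw}\xi),\qquad
G^\epsilon=\exp(-N\alpha(\epsilon^q\zeta))\prod_\gamma h^\epsilon(\zeta,\gamma\xi).
$$
Then $h^\epsilon$ is polynomial in $\epsilon$, and $h^0=h_w$. Each term of $e\chi$ appears in $G^\epsilon$ multiplied by $\epsilon^{q(t+w\cdot j-N\nu(w))}$. We estimate $G^\epsilon$ on $|\zeta|=R$, $|\xi_a|=1$, $|\epsilon|\le r$. The small constants $r,\eta,\kappa>0$ below are independent of $N$.

In case (F1), the mean of $\log(|h_w|+\eta)$ over $\xi$ is at most $-3\kappa$. This mean does not depend on $\arg\zeta$, because all terms of $h_w$ have the same level. Choose $r$ so that $|h^\epsilon|\le|h_w|+\eta$ and $|\alpha(\epsilon^q\zeta)|\le\kappa$. Equidistribution gives $|G^\epsilon|\le\exp(-\kappa N)$ for large $N$.

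In case (F2), $\log h^\epsilon$ is holomorphic on a fixed neighborhood of $K$. Its coefficient of $\xi^0$ is $\alpha(\epsilon^q\zeta)$, and its other coefficients decay exponentially in $|j|$. Summing over $\Gamma$ keeps only $j\in\Lambda$, so $G^\epsilon=1+O(N\exp(-\kappa\sqrt N))$.

By Cauchy's estimates, each nonconstant term of $g$ is $O(r^{-qk}N\exp(-\kappa\sqrt N))$ on $K$. Thus $g\to1$ uniformly on $K$, which gives property 1.

Finally, choose a polygon with vertices in $\Lambda$ that contains the spatial exponents of $g$ and has an edge of lattice length one. A generic polynomial with this polygon defines a smooth irreducible curve, which meets the toric divisor of that edge transversally in a single point [19].

Add $\zeta^nf(\xi)$ to $g$, where $n$ is large and $f$ is small, generic and supported on the polygon. The genericity conditions hold at $\zeta=1$, and hence over $\mathbb C(\zeta)$. This gives property 3 and preserves the other two. ∎

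**Lemma 4 (Formal assignment).** *There is $k$, independent of $N$, with the following property for all large primes $N$. If $g\in\mathbb C[[\zeta]][\Lambda]$ and $\nu_w(g-\chi)\ge N\nu(w)+k$ on $W$, then some $V\in\zeta^\delta\mathcal S$ satisfies*
$$
\det(h+V)\in g\,(1+\zeta\mathcal B^+).
$$

Let $F=\mathbb C((\zeta))$. Let $\mathbb M\subset F$ be the field of functions meromorphic near the closed disc $|\zeta|\le R$.

**Lemma 5 (Approximation on abelian varieties).** *If $J$ is an abelian variety over $\mathbb C(\zeta)$, then $J(\mathbb M)$ is $\zeta$-adically dense in $J(F)$.*

For a matrix of series supported in a translate of the cone $t\ge\tau_1|j|$, let $\lambda$ denote the infimum of $t-\tau|j|$ over its terms. It satisfies $\lambda(EE')\ge\lambda(E)+\lambda(E')$.

**Lemma 6 (Approximation of invertible matrices).** *Let $E$ be an invertible matrix over $\mathcal B$. There are matrices $E'$ with $\lambda(E'-E)$ arbitrarily large that converge and are invertible on all of $(\mathbb C^*)^3$. Their exponents lie in $\mathbb Z\times\Lambda$ and in a translate of the same cone.*

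The appendix proves Lemmas 4–6.

*Proof of Theorem 2.* By Theorem 1, it suffices to achieve $\rho$. Take $k$ from Lemma 4, and then $N,e,g$ from Lemma 3. Applying Lemma 4 to $g/e$ gives $H_1=h+V$, whose determinant is $g$ times a unit of $\mathcal B$.

*Step 1: the cokernel is a line bundle.* Let $\mathcal C$ be the smooth completion of $g=0$, and let $J$ be its Jacobian.

The ring $\mathcal B$ is the affinoid algebra of the polygon $W$ in the torus $\operatorname{Spec}F[\Lambda]$ [20, §4]. Its maximal ideals come from closed points of that torus, with the same completed local rings. So $\mathcal B/(g)$ is regular of dimension one, or is the zero ring.

At a point where $H_1$ had corank at least two, all first derivatives of its determinant would vanish. Smoothness of the curve excludes this. Hence $\operatorname{coker}H_1$ is locally cyclic with Fitting ideal $(g)$, and is an invertible $\mathcal B/(g)$-module.

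Representing this module by a divisor shows that it is the restriction of a line bundle on $\mathcal C_F$. After twisting at the rational point at infinity, the bundle has degree zero. It defines a point $p\in J(F)$.

*Step 2: the bundle can be defined over $\mathbb M$.* Since $\mathcal C$ has a rational point, $J\times\mathcal C$ carries a Poincaré bundle. Restrict it to the product of an affine neighborhood of $p$ and the affine curve. There it is the image of an idempotent matrix.

Points of $J(F)$ near $p$ give nearby idempotents over the Banach algebra $\mathcal B/(g)$, and nearby idempotents are conjugate. By Lemma 5, some invertible $\mathbb M[\Lambda]/(g)$-module $L$ therefore satisfies
$$
L\otimes\mathcal B\cong\operatorname{coker}H_1 .
$$

*Step 3: a convergent presentation.* Let $O\subset\mathbb M$ consist of the functions with no pole in $0<|\zeta|\le R$. It is a principal ideal domain, so $P=O[\Lambda]$ is regular of dimension three.

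Choose a finitely generated $P/(g)$-module that localizes to $L^{-1}$, and let $L_0$ be its $P/(g)$-dual. Then $L_0$ localizes to $L$. A dual module over a Cohen–Macaulay ring of dimension two is maximal Cohen–Macaulay. By the Auslander–Buchsbaum formula, $L_0$ has projective dimension at most one over $P$.

Finitely generated projective $P$-modules are stably free, since $K_0(P)=K_0(O)=\mathbb Z$ by Grothendieck's theorem [21, Ch. II]. Consequently $L_0=\operatorname{coker}H_2$ for an $a\times a$ matrix $H_2$ over $P$, for some $a$. Because $gL_0=0$, we have $H_2Q=gI$ for a matrix $Q$ over $P$. Thus $H_2$ is invertible on $K\cap\{\zeta\ne0\}$.

*Step 4: comparison.* Over $\mathcal B$, the injective matrices $H_1$ and $H_2$ present the same module. Let $p_1,p_2$ be the two surjections onto it. Each factors through the other. So, as in Fitting's lemma, $(p_1,0)$ and $(0,p_2)$ each differ from $(p_1,p_2)$ by a block unipotent automorphism of $\mathcal B^{N+a}$. Comparing their kernels gives
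$$
H_1\oplus I_a=E_1(I_N\oplus H_2)E_2
$$
with $E_1,E_2$ invertible over $\mathcal B$.

Replace $E_1,E_2$ by the approximations in Lemma 6, and call the product $H$. It is invertible on $K\cap\{\zeta\ne0\}$, and $\lambda(H-H_1\oplus I_a)$ is as large as we wish.

*Step 5: the controller.* Place $a$ internal signals $y$ at each point of $\Lambda$, and write $H=(h\oplus I_a)-D$. Passing from matrix exponents to distances between sites changes $|j|$ by a bounded amount. Since $V\in\zeta^\delta\mathcal S$, we can arrange that every term of $D$ has delay at least $\delta$ plus $\tau$ times the distance it spans.

In particular, $H$ is holomorphic at $\zeta=0$ and equals $I$ there. So $H$ is invertible on all of $K$, and its series converges uniformly on $K$. Truncate $D$ to finitely many terms, preserving invertibility, and use the controller
$$
\begin{bmatrix}u\\y\end{bmatrix}=D\begin{bmatrix}x\\y\end{bmatrix}.
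$$
It satisfies (2) by the triangle inequality. The closed loop is $H(x,y)^\top=(\omega,0)^\top$. Since $H^{-1}$ is holomorphic near $K$, its coefficients are absolutely summable with weight $R^t$. This gives the rate $\rho$ for both $x$ and $y$. ∎

**Remark.** The same controller works, with the same constant, on every finite torus $\mathbb Z^2/\Lambda'$ with $\Lambda'\subset\Lambda$. Its period, range and gain depend on $\rho$, $v$ and $\delta$, and we do not bound them.

## 5 Linearized Swing Equations

For symmetric nearest-neighbor coupling, a direct construction works with real signals in every dimension. It combines Chebyshev polynomials with generalized sampled-data holds [22], and is periodic in time.

**Proposition 7.** *Let $\mathbb K=\mathbb R$, $k\ge1$, and*
$$
h=p(\zeta)-\zeta^k\sum_{a=1}^d b_a(\xi_a+\xi_a^{-1}),
$$
*where $p(0)=1$, $\deg p\le k$ and $\beta=\sum|b_a|>0$. For every $\delta\ge1$,*
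$$
\rho(v,\delta)=\rho_*(v)=\begin{cases}\beta^{1/k},&v\le1/k,\\0,&v>1/k.\end{cases}
$$

*Proof.* If $\tau<k$, the only front is $1$. Otherwise the fronts include the polynomials $1-\zeta^k\sum b_a\xi_a^{\pm1}$, and all other fronts are faces of these. Jensen's formula gives the stated $\rho_*$. By Theorem 1, only achievability remains.

With $X(t)=(x(t-1),\dots,x(t-k))$, write (1) in companion form $X(t+1)=AX(t)+B(u(t)+\omega(t))$. The matrix $[B,AB,\dots,A^{k-1}B]$ is unitriangular and independent of $\xi$. Hence $X=\sum_{l<k}A^lBc_l$, where each site computes $c_l$ from its own state.

If $\tau<k$, use the last $k$ inputs of each period of length $P$ to cancel $A^PX(0)$. The range of $A^P$ is at most $P/k+1$, so this obeys (2) for large $P$. Every positive rate is achieved.

If $\tau\ge k$, let $T_n$ be the Chebyshev polynomial, and put
$$
Q(z)=2\beta^nS_n(z)\,T_n\!\left(\frac{z^kp(1/z)}{2\beta}\right),\qquad P=nk+\delta+k .
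$$
Here $S_n$ is the monic polynomial of degree $\delta+k$ that makes $\deg(Q-z^P)<P-\delta-k$. Its coefficients grow polynomially in $n$.

The vector $(Q(A)-A^P)X(0)$ is a combination of the vectors $A^rBc_l$ with $r\le P-1-\delta$. It is therefore produced by inputs at times at least $\delta$, without communication. Repeating this every $P$ steps gives the period map $Q(A)$.

For $\xi$ on the unit torus, each eigenvalue $z$ of $A(\xi)$ satisfies $z^kp(1/z)\in[-2\beta,2\beta]$. So the spectral radius of $Q(A(\xi))$ is at most $n^{O(1)}\beta^n$. For $\rho>\beta^{1/k}$ and large $n$, this is below $\rho^P$. The resolvent then has absolutely summable weighted coefficients, and $\rho$ is achieved. ∎

Consider the swing equations of [1] on a homogeneous square grid, with coupling $\kappa$, inertia $M$ and step $\Delta t$. Eliminating frequency gives a phase equation of this form, with $k=2$ and $b_a=\kappa\Delta t^2/M$. Its best rate is $\Delta t\sqrt{2\kappa/M}$ at every speed up to half a hop per step, and zero at every higher speed. Neither damping nor delay enters this value.

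## 6 Concluding Remarks

For complex scalar plants on the square lattice, the best decay rate is a step function of communication speed, determined by volume growth on the wavefronts. The formula is a lower bound for real plants and in all dimensions.

We have not proved exactness for general real plants or for general plants with $d\ge3$. The local assignment in Appendix A uses complex coefficients. The proof also relies on the spectral variety being a curve. Systems with several measured signals per site, and bounds on the transient gain, are also left open.

## Appendix A: Proof of Lemma 4

**A model independent of $N$.** For each vertex, edge or polygon $\sigma$ of $\mathcal P$, let $A_\sigma$ be spanned by the monomials, with $t\in\mathbb Z$, whose level is nonnegative on $\sigma$. Their spectra glue to a normal toric threefold $X$ [23]. The map $X\to\operatorname{Spec}A^+$ is proper, and is an isomorphism where $\zeta\ne0$.

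The fiber $\zeta=0$ is a union of torus orbits $O_\sigma$ of dimension $2-\dim\sigma$. On $O_\sigma$, the monomials whose level vanishes on $\sigma$ are invertible. All other monomials of $A_\sigma$ vanish there.

Let $\mu_\sigma$ be a monomial of $h$ with least level throughout $\sigma$. Both $1/\mu_\sigma$ and $h_\sigma=h/\mu_\sigma$ lie in $A_\sigma$. The restriction of $h_\sigma$ to $O_\sigma$ is the nonzero function $h_w/\mu_\sigma$, where $w$ is in the relative interior of $\sigma$.

The $h_\sigma$ therefore define a Cartier divisor $Z$. By normality they are nonzerodivisors modulo $\zeta$. In particular, $\mathcal O_Z$ has no $\zeta$-torsion, and $Z_0=Z\cap\{\zeta=0\}$ has dimension at most one.

By properness, $H^1(Z,\mathcal O_Z)$ and the cokernel of $A^+\to H^0(Z,\mathcal O_Z)$ are finitely generated over $A^+$. Both vanish when $\zeta$ is inverted. Choose $c$ so that $\zeta^c$ kills both and $\zeta^ch\in A^+$. Let $s$ be the number of terms of $h$, and put
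$$
n=\delta+3c,\qquad k=sn .
$$
These numbers do not depend on $N$.

**Few branches meet.** Let $\pi:X\to Y=X/\Gamma$ be the quotient. For large $N$, distinct spatial exponents of $h$ are distinct modulo $\Lambda$. Distinct terms of one front have distinct spatial exponents. So for a closed point $x\in O_\sigma$, the function
$$
\gamma\longmapsto h_\sigma(\gamma x) \tag{5}
$$
is a combination of at most $s$ distinct characters of $\Gamma$, with nonzero coefficients. This has three consequences.

First, $\Gamma$ acts freely at points of $Z_0$. At such a point the front has at least two terms. Their ratio is invertible and transforms by a nontrivial character of a group of prime order. Hence $\pi$ is an étale Galois cover near $\pi(Z_0)$.

Second, each fiber of $\pi$ contains fewer than $s$ points of $Z_0$. This follows from Chebotarev's theorem that every square submatrix of the Fourier matrix of prime order is nonsingular [18].

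Third, only finitely many fibers contain more than one point of $Z_0$. To see this, fix a closed point $x$ on each component of $Z_0$. The coefficients in (5) at these points lie in a fixed finitely generated field. For large primes $N$, the polynomial $1+T+\dots+T^{N-1}$ is irreducible over that field. Since $s<N$, the function (5) has no zero at $\gamma\ne1$. Thus $Z_0\cap\gamma^{-1}Z_0$ contains no component of $Z_0$, and is finite.

Call the images in $Y$ of these finitely many fibers *crossings*.

**Deforming the sheaf.** From now on, complete all spaces and sheaves along $\zeta=0$. By the finiteness theorem and the theorem on formal functions [24], coherent cohomology on $Y$ is finitely generated over $\mathcal B^+$. Also $H^0(Y,\mathcal O_Y)=\mathcal B^+$, and the properties defining $c$ persist.

Divide $\chi$ and $g$ by $\prod_\gamma\mu_\sigma(\zeta,\gamma\xi)$, obtaining $\chi_\sigma$ and $g_\sigma$. The hypothesis says that $g_\sigma\equiv\chi_\sigma\pmod{\zeta^k}$.

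Let $\mathcal M=\pi_*\mathcal O_Z$. Away from crossings it is $\mathcal O_Y/(\chi_\sigma)$. Over the completed local ring $\widehat{\mathcal O}$ at a crossing, it is $\bigoplus_{i=1}^b\widehat{\mathcal O}/(f_i)$, where $2\le b<s$ and the $f_i$ are the equations of the branches. Up to a unit,
$$
g_\sigma=f_1\cdots f_b+\zeta^{bn}r
=\det\begin{bmatrix}
f_1&\zeta^n&&\\
&f_2&\ddots&\\
&&\ddots&\zeta^n\\
(-1)^{b-1}\zeta^nr&&&f_b
\end{bmatrix} \tag{6}
$$
for some $r\in\widehat{\mathcal O}$.

The cokernel of this matrix agrees with $\mathcal M$ modulo $\zeta^n$. It has no $\zeta$-torsion, since its determinant is a nonzerodivisor modulo $\zeta$.

Map $\widehat{\mathcal O}/(g_\sigma)$ to the cokernel by $1\mapsto(1,\dots,1)$. Modulo $\zeta$, this is an isomorphism away from the closed point. By absence of torsion, the same holds modulo every power of $\zeta$.

A coherent sheaf can be specified by its restriction off a finite set, its completions at that set, and identifications on the punctured spectra [25, Theorem 2.6]. Apply this modulo each power of $\zeta$, gluing the cokernels in (6) to $\mathcal O_Y/(g_\sigma)$. We obtain a coherent formal sheaf $\mathcal M'$ without $\zeta$-torsion such that
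$$
\mathcal M'/\zeta^n\cong\mathcal M/\zeta^n,\qquad \operatorname{Fitt}_0\mathcal M'=(g_\sigma). \tag{7}
$$

**Recovering an operator.** Let $\mathcal F=\pi_*\mathcal O_X$, with its surjection $\phi:\mathcal F\to\mathcal M$. Put
$$
\mathcal N=\mathcal Hom(\mathcal F,\mathcal M),\qquad \mathcal N'=\mathcal Hom(\mathcal F,\mathcal M').
$$
The sheaf $\mathcal F$ is locally free near their support. So $\mathcal N$ and $\mathcal N'$ have no $\zeta$-torsion and agree modulo $\zeta^n$.

Because $\pi$ is étale and Galois there, $\mathcal N=\bigoplus_\gamma\mathcal M\gamma$. Consequently $\zeta^c$ kills $H^1(\mathcal N)$ and the cokernel of the map $\mathcal S\to H^0(\mathcal N)$, $S\mapsto\phi S$.

The support has dimension at most one, so $H^2$ vanishes. Therefore
$$
H^1(\mathcal N')/\zeta^n\cong H^1(\mathcal N/\zeta^n)\cong H^1(\mathcal N)/\zeta^n .
$$
This gives $\zeta^cH^1(\mathcal N')\subset\zeta^nH^1(\mathcal N')$. By Nakayama's lemma, $\zeta^c$ kills $H^1(\mathcal N')$.

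It follows that a section of either sheaf modulo $\zeta^n$ agrees modulo $\zeta^{n-c}$ with a global section. Indeed, lowering the modulus in this way multiplies the obstruction in $H^1$ by $\zeta^c$. In particular, some $\phi'\in H^0(\mathcal N')$ agrees with $\phi$ modulo $\zeta^{n-c}$. It is surjective by Nakayama's lemma.

Likewise, any $\psi\in H^0(\mathcal N')$ agrees modulo $\zeta^{n-c}$ with some $\psi_0\in H^0(\mathcal N)$. Writing $\zeta^c\psi_0=\phi S$ gives
$$
\zeta^c\psi-\phi'S\in\zeta^{n-2c}\cdot\zeta^cH^0(\mathcal N').
$$
Since $n>2c$ and $\mathcal S$ is complete, iteration yields $\zeta^cH^0(\mathcal N')\subset\phi'\mathcal S$.

Now $\phi\circ\zeta^ch=0$, so
$$
\phi'\circ\zeta^ch\in\zeta^{n-c}H^0(\mathcal N')\subset\phi'\zeta^{n-2c}\mathcal S .
$$
Hence some $V\in\zeta^{n-3c}\mathcal S=\zeta^\delta\mathcal S$ satisfies $\phi'\circ\zeta^c(h+V)=0$.

**Its determinant.** On the chart $\sigma$, the operator $(h+V)\mu_\sigma^{-1}$ has the form $\sum f_\gamma\gamma$ with regular coefficients, and equals $h_\sigma$ modulo $\zeta$. In the Fourier basis of $\Gamma$, its entries are translates of the $f_\gamma$. Its determinant $d_\sigma$ is therefore regular, and
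$$
d_\sigma\equiv\chi_\sigma\equiv g_\sigma\pmod\zeta .
$$

Since $\mathcal M'$ has no $\zeta$-torsion, $\phi'$ induces a surjection from the cokernel of this operator onto $\mathcal M'$. Comparing Fitting ideals using (7) shows that $g_\sigma$ divides $d_\sigma$ near $\pi(Z_0)$. Elsewhere $g_\sigma$ is a unit.

As $g_\sigma$ is a nonzerodivisor modulo $\zeta$, the quotient $d_\sigma/g_\sigma$ is $1$ modulo $\zeta$. These quotients all equal $\det(h+V)/g$, so they glue to an element of $1+\zeta\mathcal B^+$. ∎

## Appendix B: Proof of Lemma 5

Let $\mathcal J$ be the Néron model of $J$ over the affine line. It is a smooth commutative group scheme, and $J(F)=\mathcal J(\mathbb C[[\zeta]])$ [26]. Given a point of $J(F)$ and $n\ge1$, smoothness provides a holomorphic section near $0$ that agrees with it modulo $\zeta^n$. It suffices to find a holomorphic section over $\mathbb C$ with the same jet.

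Let $\mathcal G$ be the sheaf of holomorphic sections of $\mathcal J$. Let $\mathcal E$ be the sheaf of sections of its Lie algebra that are divisible by $\zeta^n$. The exponential map gives an exact sequence
$$
0\to\mathcal K\to\mathcal E\to\mathcal G'\to0,\qquad\mathcal G'\subset\mathcal G .
$$
Outside the finite set consisting of $0$ and the points of bad reduction, $\mathcal G'=\mathcal G$ and $\mathcal K$ is the local system of periods.

The group $H^2(\mathbb C,\mathcal K)$ is unaffected by the stalks at this finite set. It equals the second cohomology, with local coefficients, of the plane minus small discs relative to their boundary circles. That surface deformation retracts onto a graph containing the circles, so the group vanishes.

Also $H^1(\mathbb C,\mathcal E)=0$ by Cartan's Theorem B. Hence $H^1(\mathbb C,\mathcal G')=0$.

The chosen germ defines a global section of the finitely supported sheaf $\mathcal G/\mathcal G'$, and this section lifts to $\mathcal G$. Sections of $\mathcal G'$ are trivial modulo $\zeta^n$, so the lift has the required jet. ∎

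## Appendix C: Proof of Lemma 6

Let $\mathbf X$ be the complex analytic space of $\operatorname{Spec}B^+$. It is Stein, and scaling $\zeta$ contracts it to its apex $o$.

Choose Laurent polynomial truncations $E_0$ of $E$ and $E_1$ of $E^{-1}$. Take them long enough that $\lambda(E_0-E)$ is large and $E_0E_1-I$ has entries in $\zeta B^+$. The open sets
$$
U=\{\zeta\ne0\},\qquad U'=\{\det(E_0E_1)\ne0\}
$$
cover $\mathbf X$, and $E_0$ is invertible on their intersection.

By the Oka–Grauert principle, every holomorphic vector bundle on a contractible Stein space is trivial [27]. Applied to the bundle with transition matrix $E_0$, this gives $E_0=E'E''$, with $E'$ holomorphic and invertible on $U$, and $E''$ on $U'$.

Normalize $E''(o)=I$, and let $P$ consist of the terms of $\log E''$ with $t<n$. Replace the two factors by $E'\exp P$ and $\exp(-P)E''$. The expansion of $(E'')^{-1}-I$ at $o$ now has only terms with $t\ge n$ and $t\ge\tau_1|j|$. Thus $E'=E_0(E'')^{-1}$ is supported in a translate of the cone, and
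$$
\lambda(E'-E_0)\ge\lambda(E_0)+n(1-\tau/\tau_1).
$$
The right side tends to infinity with $n$. The Laurent series of $E'$ converges on the whole torus, because $E'$ is holomorphic there. ∎
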